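# A SHORT PROOF OF THE DOUBLE-CUT THEOREM FOR NODE-CAPACITATED RINGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank, Shepherd, Tandon and Végh proved that a node-capacitated multicommodity flow problem in an undirected ring is solvable if and only if the distance inequality holds for all (0-1-2)-valued node-weights. They also proved that the solution may be chosen half-integral when demands and capacities are integers. We give a short, self-contained proof of both statements that avoids their reduction to edge-capacities and the theorem of Okamura and Seymour. The first statement comes from pairing opposite points of the ring. The second comes from rounding partial sums of flow values.

For integer data, the same argument recovers their integral flow exceeding each capacity by at most one. It does not replace their strongly polynomial algorithm.

## 1 Introduction

Let $G=(V,E)$ be a **ring**, that is, an undirected circuit, and let $H=(V,F)$ be a loopless **demand graph**. We are given demands $h:F\to\mathbf R_+$ and node-capacities $c:V\to\mathbf R_+$. The ends of a demand edge $f$ divide the ring into two paths, the **paths of $f$**. If one of them is $P$, the other is denoted by $\bar P$. Paths of parallel demand edges are regarded as different objects. We write $I(P)$ for the set of internal nodes of $P$.

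A **flow** $x$ assigns non-negative numbers to these paths in such a way that $x(P)+x(\bar P)=h(f)$ for every $f\in F$. (Allowing $\ge$ here would make no difference, since a surplus can be discarded.) The **occupancy** of a node $v$ is

$$o_x(v):=\sum_{P:\,v\in I(P)}x(P).$$

The flow is **feasible** if $o_x(v)\le c(v)$ for all $v\in V$, and **half-integral** if $2x$ is integer-valued. A demand edge is **split** by $x$ if both of its paths carry a positive value.

Frank, Shepherd, Tandon and Végh [4] characterized the instances that have a feasible flow, and showed that for integer data such a flow can be taken half-integral. The purpose of this note is to prove their theorem directly. Only two standard facts are used without proof:

- A non-empty compact convex set and a non-empty closed convex set disjoint from it can be strictly separated by a hyperplane.
- The arcs of a digraph in which every in-degree equals the corresponding out-degree can be partitioned into directed circuits.

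A little more notation is needed. For a function $y$ and a finite set $X$ we put $y(X):=\sum_{a\in X}y(a)$. Two demand edges **cross** if their four ends are distinct and alternate around the ring. For $y:V\to\mathbf R_+$ and a demand edge $f$ with paths $P$ and $\bar P$, let

$$s(f,y):=\min\{y(I(P)),\,y(I(\bar P))\}.$$

A path of $f$ attaining this minimum is **$y$-shortest**.

## 2 The edge-capacitated case and earlier work

When the capacities are on the edges of a ring, the theorem of Okamura and Seymour [8] shows that the cut condition is sufficient for a flow, and for a half-integral one if the data are integers. Frank [2] settled the corresponding integral problem. For node-capacities, cuts are not sufficient even in a ring [4]. They do give a constant-factor approximation in planar graphs with all terminals on one face, by a result of Lee, Mendel and Moharrami [7].

The proof in [4] is a reduction to the edge-capacitated case. The demands are first made Eulerian. Edge-capacities that force the node constraints are then sought by means of a potential in a weighted auxiliary digraph. If a potential exists, the Okamura–Seymour theorem supplies the flow. Otherwise a charging argument turns a negative circuit into a violated inequality. We know of no other proof. Frank, Király and Kotnyek [3] later gave an algorithm for the integral node-capacitated problem, but we have not been able to compare our argument with the text of that paper.

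Several ingredients below have a history.

- Pairing opposite points is the usual way to write the metric of a circuit as a sum of cuts (see [1] for cut decompositions).
- Reading a (0-1-2)-valued weight off a circuit, in a digraph with two vertices per ring edge, is an idea of [4]. Our digraph has different arcs and no costs.
- Lemma 4.2 is the uncrossing step of Schrijver, Seymour and Winkler [10], who also work with the partial sums that appear in Lemma 4.3.
- The half-integrality of integer systems of inequalities $\pm z_i\pm z_j\le b$ is well known (compare [5]), and [4] uses it for edge-capacities. We regard the rounding map that proves it as folklore.

Our contribution is the decomposition in Lemma 4.1, together with the observation that after uncrossing the flow problem itself is such a system.

## 3 The distance criterion and the main result

The **distance inequality** for a node-weight $y:V\to\mathbf R_+$ reads

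$$\sum_{f\in F}h(f)\,s(f,y)\ \le\ \sum_{v\in V}y(v)c(v). \tag{1}$$

We begin with the node version of the duality theorem of Iri [6] and Onaga and Kakusho [9]. It uses nothing special about rings.

**Proposition 3.1** *A feasible flow exists if and only if (1) holds for every $y:V\to\mathbf Z_+$.*

**Proof.** The occupancy vectors of all flows form a compact convex set $Z\subseteq\mathbf R^V$. For $y\ge0$, the left side of (1) is $\min\{y\cdot o:o\in Z\}$, attained by sending every demand along a $y$-shortest path. This gives the necessity.

If no flow is feasible, then $Z$ is disjoint from $K:=\{o\in\mathbf R^V:o\le c\}$. So some $y$ satisfies $\sup_{o\in K}y\cdot o<\min_{o\in Z}y\cdot o$. Since the supremum is finite, $y\ge0$ and the supremum is $y\cdot c$. Thus $y$ violates (1). By continuity $y$ may be taken rational, and by scaling integral. •

Following [4], a function $y:V\to\{0,1,2\}$ is called a **double-cut**. The **double-cut criterion** requires (1) for all double-cuts.

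**THEOREM 3.2 (Frank, Shepherd, Tandon and Végh [4, Theorem 3.3])** *Let $G$ be a ring with non-negative real demands $h$ and node-capacities $c$.*

(A) *A feasible flow exists if and only if the double-cut criterion holds.*

(B) *If $h$ and $c$ are integer-valued, then a half-integral feasible flow exists if and only if the double-cut criterion holds.*

## 4 The proof

Part (A) follows by decomposing an integral node-weight into double-cuts without spoiling any shortest path (Lemma 4.1). For part (B) we take a feasible flow, make its split demands cross (Lemma 4.2), and round it (Lemma 4.3).

**Lemma 4.1** *For every $y:V\to\mathbf Z_+$ there are double-cuts $y_1,\dots,y_m$ with $y_1+\dots+y_m=2y$ such that every $y$-shortest path is $y_i$-shortest for each $i$.*

**Proof.** Cut every edge of the ring at its midpoint, so that each node has two **half-edges**. For a half-edge $a$, let $a^*$ be the other half-edge at the same node. For any node-weight $w$, let $w(a)$ be the weight of that node.

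Let $B(P)$ be the set of half-edges of a path $P$. If $P$ has ends $u$ and $v$, then $w(B(P))=2w(I(P))+w(u)+w(v)$. Hence $w(B(P))-w(V)=w(I(P))-w(I(\bar P))$, and so

$$P\text{ is }w\text{-shortest}\iff w(B(P))\le w(V). \tag{2}$$

Put $N:=y(V)$ and place $y(a)$ tokens along each half-edge $a$. There are $2N$ tokens in cyclic order, so each has an **opposite** token, $N$ steps away. Form a digraph $D$ whose vertices are the half-edges, with one arc for each token:

*if the token lies on $a$ and its opposite lies on $b$, the arc goes from $a$ to $b^*$.*

The out-degree of $a$ is $y(a)$, and the in-degree of $b^*$ is $y(b)=y(b^*)$. Therefore the arcs of $D$ can be partitioned into directed circuits $C_1,\dots,C_m$, loops being allowed. Let $y_i(v)$ be the number of half-edges at $v$ that lie on $C_i$. Then $y_i$ is a double-cut and $C_i$ has $y_i(V)$ arcs. Each half-edge $a$ lies on exactly $y(a)$ of the circuits, so $\sum_i y_i=2y$.

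Now let $P$ be $y$-shortest and fix $i$. For every arc of $C_i$, going from $a$ to $b^*$ say, write down the pair $(a,b)$. A half-edge $d$ occurs once as a first entry if $d$ is on $C_i$, and once as a second entry if $d^*$ is on $C_i$. Altogether it occurs $y_i(d)$ times.

The tokens on $P$ are consecutive, and by (2) there are at most $N$ of them. Hence no two of them are opposite, and each of the $y_i(V)$ pairs has at most one entry in $B(P)$. It follows that $y_i(B(P))\le y_i(V)$. By (2), $P$ is $y_i$-shortest. •

The next two lemmas do not involve node-weights.

**Lemma 4.2** *If there is a feasible flow, then there is one whose split demand edges cross pairwise.*

**Proof.** Choose a feasible flow $x$ with as few split demand edges as possible. Suppose that two of them, $f$ and $g$, do not cross. Then both ends of $g$ lie on one path of $f$. So $f$ has a path $P$ and $g$ has a path $Q$ with $Q\subseteq\bar P$, and hence $P\subseteq\bar Q$.

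Move the amount $\min\{x(\bar P),x(\bar Q)\}$ from $\bar P$ to $P$, and the same amount from $\bar Q$ to $Q$. No occupancy increases, because $I(Q)\subseteq I(\bar P)$ and $I(P)\subseteq I(\bar Q)$. One of $f$ and $g$ is no longer split, a contradiction. •

**Lemma 4.3** *Let $h$ and $c$ be integer-valued, and let $x$ be a feasible flow whose split demand edges cross pairwise. Then $x$ can be turned into a half-integral feasible flow by rerouting only these demands.*

**Proof.** Let there be $k$ split demand edges. If $k=0$, then $x$ is integral. Otherwise their ends can be numbered $u_1,\dots,u_{2k}$ clockwise so that the split edges are $f_j=u_ju_{j+k}$ for $j=1,\dots,k$. Let $P_j$ be the clockwise path from $u_j$ to $u_{j+k}$.

We keep the other demands fixed and describe the routing of $f_1,\dots,f_k$ by numbers $z_0,\dots,z_k$ with

$$z_0+z_k=0,\qquad 0\le z_j-z_{j-1}\le h(f_j)\quad(j=1,\dots,k). \tag{3}$$

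The path $P_j$ carries $z_j-z_{j-1}$, and $\bar P_j$ carries the rest of $h(f_j)$. The given flow $x$ arises from $z_j=\frac12\big(\sum_{i\le j}x(P_i)-\sum_{i>j}x(P_i)\big)$.

Let $\mu(v)$ be the occupancy of $v$ when every $f_j$ is sent entirely along $\bar P_j$. This is an integer. In general the occupancy of $v$ is

$$\mu(v)+\sum_{i:\,v\in I(P_i)}(z_i-z_{i-1})-\sum_{i:\,v\in I(\bar P_i)}(z_i-z_{i-1}). \tag{4}$$

Let $1\le j\le k$. If $v$ lies strictly between $u_j$ and $u_{j+1}$, the two sums run over $i\le j$ and $i>j$. If $v=u_j$, they run over $i<j$ and $i>j$. For $v$ strictly between $u_{j+k}$ and $u_{j+k+1}$ (where $u_{2k+1}:=u_1$), and for $v=u_{j+k}$, the two ranges are interchanged. The sums telescope and $z_0+z_k=0$, so the capacity constraint at $v$ has one of the forms

$$\pm(z_j+z_j)\le c(v)-\mu(v),\qquad \pm(z_{j-1}+z_j)\le c(v)-\mu(v). \tag{5}$$

Thus (3) and (5) together form a system of inequalities $\pm z_i\pm z_j\le b$ with integers $b$, where $i=j$ is allowed. Define

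$$\rho(t):=\tfrac12\big(\lfloor t\rfloor+\lceil t\rceil\big).$$

This function is non-decreasing and satisfies $\rho(b-t)=b-\rho(t)$ for every integer $b$. In particular, $\rho(-t)=-\rho(t)$. Moreover, $\alpha+\beta\le b$ implies $\rho(\alpha)\le\rho(b-\beta)=b-\rho(\beta)$. Consequently, replacing every $z_j$ by $\rho(z_j)$ preserves every inequality of the system. The new values are half-integers, so they describe a half-integral feasible flow. •

We can now prove Theorem 3.2. In both parts the criterion is necessary by Proposition 3.1. Assume that it holds. Take any $y:V\to\mathbf Z_+$, and let $y_1,\dots,y_m$ be as in Lemma 4.1. If $P$ is a $y$-shortest path of $f$, then

$$2s(f,y)=\sum_i y_i(I(P))=\sum_i s(f,y_i).$$

So the distance inequalities for $y_1,\dots,y_m$ add up to twice the distance inequality for $y$. Proposition 3.1 now provides a feasible flow, which proves (A). If $h$ and $c$ are integer-valued, Lemmas 4.2 and 4.3 make this flow half-integral, which proves (B). • •

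## 5 Integral routings and algorithmic aspects

The following result is derived in [4] from the edge-disjoint paths theorem of [2]. Here it takes one more rounding.

**THEOREM 5.1 ([4, Theorem 5.1])** *If $G$ is a ring, $h$ and $c$ are integer-valued, and the double-cut criterion holds, then there is an integer-valued flow $x$ with $o_x(v)\le c(v)+1$ for every node $v$.*

**Proof.** Take the half-integral feasible flow constructed in Section 4. It is integral outside the paths $P_j,\bar P_j$ of Lemma 4.3. Go through the indices $j$ with non-integral $x(P_j)$ in increasing order. Change $x(P_j)$ alternately by $+\frac12$ and $-\frac12$, and change $x(\bar P_j)$ by the opposite amount. The result is an integer-valued flow.

The changes of $x(P_j)$ over any interval of indices add up to $0$ or $\pm\frac12$. Both sums in (4) run over intervals, so no occupancy grows by more than one. •

Once a feasible flow is available, all the remaining steps are explicit: at most $|F|$ uncrossing steps, followed by the two roundings. The first feasible flow, however, comes from a separation argument. Our proof therefore does not give the combinatorial $O(|V|^3)$ algorithm that accompanies the theorem in [4].

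## 6 Conclusion

The two parts of the double-cut theorem have separate explanations. Weights larger than 2 are unnecessary because a directed circuit visits each of the two half-edges at a node at most once. Halves suffice because, after uncrossing, every constraint bounds a sum or difference of two partial sums. Neither explanation requires a result on edge-capacitated flows.

## References

[1] M. Deza, M. Laurent. 1997. *Geometry of Cuts and Metrics.* Springer, Berlin.

[2] A. Frank. 1985. Edge-disjoint paths in planar graphs. *J. Combinatorial Theory Ser. B* **39** 164–178.

[3] A. Frank, Z. Király, B. Kotnyek. 2007. An algorithm for node-capacitated ring routing. *Operations Research Letters* **35** 385–391.

[4] A. Frank, B. Shepherd, V. Tandon, Z. Végh. 2002. Node-capacitated ring routing. *Mathematics of Operations Research* **27** 372–383. (Theorem numbers refer to the manuscript of June 18, 2001.)

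[5] D. S. Hochbaum, N. Megiddo, J. Naor, A. Tamir. 1993. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* **62** 69–83.

[6] M. Iri. 1971. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *J. Operations Research Soc. of Japan* **13** No. 3.

[7] J. R. Lee, M. Mendel, M. Moharrami. 2012. A node-capacitated Okamura-Seymour theorem. arXiv:1209.2744.

[8] H. Okamura, P. D. Seymour. 1981. Multicommodity flows in planar graphs. *J. Combinatorial Theory Ser. B* **31** 75–81.

[9] K. Onaga, O. Kakusho. 1971. On feasibility conditions of multicommodity flows in networks. *IEEE Trans. Circuit Theory* **18** 425–429.

[10] A. Schrijver, P. D. Seymour, P. Winkler. 1998. The ring loading problem. *SIAM J. Discrete Math.* **11** 1–14.
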